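# On the Existence of Local Nash Equilibria in High-Dimensional Random Polynomial Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex continuous game need not have a local Nash equilibrium. We find the existence threshold for Gaussian polynomial games on spheres whose dimensions grow in proportion to $N$. The number $n\ge2$ of players is fixed, all costs are homogeneous of degree $p_i\ge 2$ in the strategy of player $i$, and their correlation matrix is any positive-definite one. We give an explicit constant $\Sigma_*$ such that, with probability tending to one, there is no local Nash equilibrium if $\Sigma_*<0$, and there are $e^{N\Sigma_*+o(N)}$ of them if $\Sigma_*>0$. For exchangeable players the transition occurs at a strictly negative correlation. With four or more exchangeable players, all but an exponentially small fraction of the equilibria are unstable under gradient play, and just above the transition all of them are. Finally, arbitrary continuous costs on high-dimensional spheres admit approximate pure equilibria with high probability once each player's own argument is rotated independently at random.

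## I. Introduction

Agents who face non-convex costs and adjust their strategies in small steps have no reason to move at a *local* Nash equilibrium. Ratliff, Burden and Sastry [1] characterized such points on manifolds by first- and second-order conditions. They showed that the non-degenerate ones are isolated and structurally stable, and that non-degeneracy is generic in finite dimensions [2].

These results do not say whether an equilibrium exists. One agent on a compact manifold always has a local minimizer, but two agents may have no local Nash equilibrium [3], and non-existence arises in adversarial learning [4]. Gradient play can also avoid local Nash equilibria and converge to other points [5]. We ask which behavior is typical when the strategy spaces have high dimension.

For finite games with independent payoffs across profiles, Rinott and Scarsini [6] showed that the sign of the correlation between players governs the number of pure equilibria. McLennan [7] computed mean numbers of mixed equilibria. For smooth landscapes, Auffinger, Ben Arous and Černý [8] computed the mean number of critical points of a random polynomial on a sphere, and Subag [9] proved that the mean is typical. Mean counts are known for one function on a product of spheres [10], [11], for a spin-glass model of adversarial networks [12], and for non-gradient fields [13], [14]; see [15] for a study of typical counts in the last setting. The closest rigorous results are Kivimae's second-moment theorems, for sufficiently large degrees, for one function on two spheres [16] and for a non-gradient field on one sphere [17].

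In contrast, we treat $n$ distinct costs and impose a separate second-order condition on each player. We obtain the existence threshold and the typical exponential growth rate for exact local Nash equilibria. The result covers all $n\ge2$, all degrees $p_i\ge2$, all ratios of dimensions and all positive-definite correlation matrices. For example, take $n\ge4$ players with equal dimensions, degree $p$ and pairwise correlation $\rho$, and put $\kappa=1+(n-1)\rho$. With high probability, local Nash equilibria exist if
$$\kappa\Big(1+\frac{p\kappa}{np-2}\Big)\log(np-1)>\frac{4(p-1)}{p},\tag{1}$$
and do not exist under the opposite strict inequality.

We follow the second-moment strategy of [9], with two changes. First, we weight each equilibrium by the inverse of its Jacobian determinant, which removes all random matrices from the second moment. Weighted second moments are familiar from random satisfiability [18]. Second, we express the growth rate as an infimum over a vector $z$. Each configuration of two equilibria that could spoil the second moment supplies an admissible $z$. A positive growth rate therefore implies the second-moment bound, with no large-degree assumption and no numerical verification.

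Section II formulates the game and Section III proves the existence theorem. Section IV treats gradient play, and Section V treats arbitrary costs. Section VI discusses what remains open. A two-player example accompanies the results, and the Appendix lists the standard tools (T1)–(T6).

## II. Game Formulation

There are $n\ge2$ players. Player $i$ chooses $u_i$ in the unit sphere $M_i\subset\mathbb R^{m_i+1}$ and minimizes a cost $f_i$ on $M=\prod_iM_i$. Write $f=(f_1,\dots,f_n)$ and $m=\sum_i m_i$.

Let $\omega_i(u)$ be the Riemannian gradient of $f_i(\cdot,u_{-i})$ at $u_i$. The field $\omega=(\omega_i)$ represents the differential game form of [1], and its zeros are the *critical points*. At a critical point, the diagonal blocks of the Jacobian $d\omega$ are the Hessians $D^2_{ii}f_i$.

**Definition 1** ([1]). A profile $u$ is a *local Nash equilibrium* if each $u_i$ locally minimizes $f_i(\cdot,u_{-i})$. It is a *differential Nash equilibrium* if $\omega(u)=0$ and every $D^2_{ii}f_i(u)$ is positive definite. It is *non-degenerate* if $d\omega(u)$ is also invertible.

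Every differential Nash equilibrium is a strict local Nash equilibrium. Every local Nash equilibrium is a critical point with all $D^2_{ii}f_i\succeq0$ [1].

**Definition 2.** Fix integers $p_i\ge2$, numbers $\alpha_i>0$, and a positive-definite matrix $C$ with unit diagonal. Let $m_i/N\to\alpha_i$ as $N\to\infty$. The *random polynomial game* has costs
$$f_i(u)=N^{-1/2}\big\langle G_i,\;u_1^{\otimes p_1}\otimes\cdots\otimes u_n^{\otimes p_n}\big\rangle ,$$
where corresponding entries of the tensors $G_1,\dots,G_n$ form independent $\mathcal N(0,C)$ vectors. The game is *exchangeable* if $m_i=N$, $p_i=p$, and $C_{ij}=\rho$ for $i\neq j$. In that case we write $\kappa=1+(n-1)\rho\in(0,n)$.

Each cost is a Kostlan polynomial, also called a pure spherical spin glass, and
$$\mathbb E f_i(u)f_j(v)=\frac{C_{ij}}N\prod_k\langle u_k,v_k\rangle^{p_k}.\tag{2}$$
An exchangeable game approaches zero-sum as $\kappa\to0$ and identical interests as $\kappa\to n$. If all $p_i=2$, every local Nash equilibrium is global, because local minimizers of a quadratic form on a sphere are global.

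**Example 1 (Two cubic players).** Take the exchangeable game with $n=2$ and $p=3$. Against a fixed opponent, each player typically has exponentially many local minimizers [8], [9]. We want to know for which $\rho$ both players can be at local minimizers at once. ∎

Below, $c$ and $K$ are positive constants independent of $N$, and $N^{O(1)}$ is a factor between $N^{-K}$ and $N^K$. "With high probability" means with probability tending to one.

## III. Existence of Local Nash Equilibria

We classify critical points by their *depth* $h=-f(u)\in\mathbb R^n$.

**Definition 3.** Let
$$\mathcal Z=\Big\{z\in[1,\infty)^n:\sum_i\frac{p_i}{z_i+1}\le1\Big\},\qquad Z=\operatorname{diag}\Big(\frac{z_i-1}{p_i}\Big).$$
Define
$$\Psi(h)=\frac12\inf_{z\in\mathcal Z}\Big\{\sum_i\alpha_i\log z_i+h^\top(C+Z)^{-1}h\Big\},\qquad \Sigma(h)=\Psi(h)-\frac12h^\top C^{-1}h,\tag{3}$$
and
$$h_i^*=2\sqrt{\alpha_i(p_i-1)/p_i},\qquad \Sigma_*=\max\{\Sigma(h):h_i\ge h_i^*\text{ for all }i\}.$$

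The function $\Sigma$ is a finite infimum of concave quadratics, so it is concave and continuous. It tends to $-\infty$ as $|h|\to\infty$, so the maximum exists.

**Theorem 1.** Let $\mathcal L_N$ be the number of local Nash equilibria of the random polynomial game. Almost surely, each of them is a non-degenerate differential Nash equilibrium.

1. If $\Sigma_*<0$, then $\mathbb P(\mathcal L_N\ge1)\le e^{N\Sigma_*+o(N)}$.
2. If $\Sigma_*>0$, then $N^{-1}\log\mathcal L_N\to\Sigma_*$ in probability.

The proof occupies the next three subsections.

### A. The Jacobian

Put $P=\operatorname{diag}(p_i)$, $S_{ij}=p_ip_j-\delta_{ij}p_i$ and $T_{ij}=C_{ij}S_{ij}$, so that $T=PCP-P$. Let $J_0$ be a centered Gaussian matrix with blocks $J_{ij}$ of size $m_i\times m_j$, distributed as follows.

- The block $J_{ii}$ is symmetric, with off-diagonal variance $S_{ii}/N$ and diagonal variance $2S_{ii}/N$.
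- For $i\ne j$, the entries $(J_{ij})_{ab}$ and $(J_{ji})_{ba}$ have variance $S_{ij}/N$ and covariance $T_{ij}/N$.
- The entries are otherwise independent.

Set $J(h)=J_0+\operatorname{diag}(p_ih_iI_{m_i})$.

**Lemma 1.** At a fixed $u$, the vectors $f(u)\sim\mathcal N(0,C/N)$ and $\omega_i(u)\sim\mathcal N(0,p_iI/N)$ are independent. Given $\omega(u)=0$ and $f(u)=-h$, the Jacobian $d\omega(u)$ has the law of $J(h)$.

*Proof.* By rotation invariance, take each $u_i$ to be the first basis vector. The values of the costs and their first and second Euclidean derivatives in tangent directions are then multiples of monomial coefficients. Coefficients of different monomials are independent, and the stated covariances follow by differentiating (2). Curvature adds $-\langle u_i,\nabla_if_i\rangle I$ to the $i$th diagonal block. By Euler's identity, this is $p_ih_iI$. ∎

Let $A_N$ be the volume of $M$ times the density of $\omega(u)$ at zero:
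$$A_N=\prod_i\frac{2\sqrt\pi\,(N/2p_i)^{m_i/2}}{\Gamma((m_i+1)/2)}=e^{O(N)}.$$
Put $\Delta(h)=A_N|\det J(h)|$, and let $\varphi_N$ be the $\mathcal N(0,C/N)$ density. Let $\mathcal P$ be a measurable property of $d\omega$ that does not depend on the players' orthonormal frames. The Kac–Rice formula (T1) gives
$$\mathbb E\,\#\{\text{critical points with }\mathcal P\}=\int\varphi_N(h)\,\mathbb E\big[\Delta(h)\mathbf 1\{J(h)\text{ has }\mathcal P\}\big]\,dh.\tag{4}$$

We evaluate $\Delta$ through the classical Gaussian integral for an inverse determinant. We also use concentration of regularized determinants, as in [19].

**Proposition 1.** For $\varepsilon>0$ and large $N$, uniformly for $h$ in a compact set,
$$\mathbb E\Delta(h)^2\le e^{2N(\Psi(h)+\varepsilon)},\qquad \mathbb P\big(|N^{-1}\log\Delta(h)-\Psi(h)|>\varepsilon\big)\le e^{-\varepsilon N/2}.$$

*Proof.* Write $J=J(h)$ and $\Delta_\delta=A_N\det(J^\top J+\delta^2I)^{1/2}\ge\Delta(h)$. Then
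$$\frac{A_N}{\Delta_\delta}=\Big(\frac N{2\pi}\Big)^{m/2}\int_{\mathbb R^m}e^{-\frac N2(|Jv|^2+\delta^2|v|^2)}\,dv.$$
Fix $v$, and set $x_i=|v_i|^2$, $X=\operatorname{diag}(x_i)$ and
$$D_i=p_iz_i=\frac{1+(Sx)_i}{x_i},\qquad D=\operatorname{diag}(D_i).\tag{5}$$

The $m_i-1$ components of $(Jv)_i$ orthogonal to $v_i$ are independent and centered, with variance $(Sx)_i/N$. The $n$ components along the $v_i$ are independent of these. They have mean $X^{1/2}Ph$ and covariance $(\operatorname{diag}(Sx)+X^{1/2}TX^{1/2})/N$. Since $D+T=P(C+Z)P$,
$$\mathbb Ee^{-\frac N2|Jv|^2}=\Big(\frac{\det D}{\det(D+T)}\Big)^{1/2}\prod_i(x_iD_i)^{-m_i/2}\;e^{-\frac N2h^\top(C+Z)^{-1}h}.$$
The first factor lies between positive constants, because $C\succ0$ and $z_i\ge1$. Polar coordinates in each $v_i$ now give, uniformly in $\delta$,
$$\mathbb E\Delta_\delta^{-1}=N^{O(1)}\int_{(0,\infty)^n}e^{-\frac N2h^\top(C+Z)^{-1}h}\prod_iz_i^{-m_i/2}e^{-N\delta^2x_i/2}\,\frac{dx_i}{x_i}.\tag{6}$$

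Equation (5) reads $p_i(z_i+1)x_i=1+p_i\sum_jp_jx_j$. It has a positive solution $x$ exactly when $\sum_ip_i/(z_i+1)<1$. Hence $z$ ranges over a dense subset of $\mathcal Z$.

*Upper bounds.* Restrict (6) to a small neighborhood of an $x$ that nearly attains (3), and then fix a small $\delta$. This gives $\mathbb E\Delta_\delta^{-1}\ge e^{-N(\Psi(h)+\varepsilon/2)}$. Finitely many choices of $x$ cover a compact set of $h$.

The function $\log\Delta_\delta$ is $(K/\delta)$-Lipschitz in the standard Gaussians defining $J_0$. By (T2),
$$\mathbb E\Delta_\delta^2\le K_\delta e^{2\mathbb E\log\Delta_\delta}\le K'_\delta\,(\mathbb E\Delta_\delta^{-1})^{-2}.$$
This proves the moment bound. Applying it with $\varepsilon/4$ bounds the upper tail by $e^{-3\varepsilon N/2}$.

*Lower tail.* Take $\delta=e^{-N^4}$. In (6), set aside the factors $z_i^{-1}e^{-N\delta^2x_i/2}$. What remains is at most $e^{-N\Psi(h)+o(N)}$, since all terms in the infimum (3) are non-negative. As $z_i^{-1}\le\min(1,p_ix_i)$, each factor set aside is bounded by a function of $x_i$ with integral $O(N^4)$ against $dx_i/x_i$. Markov's inequality yields
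$$\mathbb P\big(\Delta_\delta\le2e^{N(\Psi(h)-\varepsilon)}\big)\le e^{-\varepsilon N+o(N)}.$$

We have $\Delta_\delta\le2\Delta(h)$ unless the least singular value of $J$ is below $N\delta$. In that case, either $\|J\|>N$ or $|\det J|\le N^m\delta$. The determinant is affine in each of the independent diagonal entries, and their product has coefficient one. Thus $\mathbb E(\det J)^2\ge N^{-m}$. By (T2) and (T3), both exceptional events have probability at most $e^{-N^2}$. ∎

### B. The upper bound

**Proposition 2.** $\mathbb E\mathcal L_N\le e^{N\Sigma_*+o(N)}$.

*Proof.* Apply (4) to the property that all diagonal blocks are positive semi-definite. Since $\mathbb E\Delta(h)\le e^{KN}(1+|h|)^m$, depths outside a large ball are negligible.

The spectrum of $J_{ii}$ has limiting lower edge $-2\sqrt{\alpha_iS_{ii}}=-p_ih_i^*$. If some $h_i\le h_i^*-\varepsilon$, the property therefore has probability at most $e^{-cN^2}$, by (T2). Cauchy–Schwarz shows that these depths are negligible too.

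At the remaining depths, Proposition 1 bounds the integrand by $e^{N\Sigma(h)+o(N)}$. Let $\varepsilon\to0$. ∎

### C. The lower bound

For two profiles $u,v$, define
$$r_i=\langle u_i,v_i\rangle,\qquad R=\prod_ir_i^{p_i},\qquad\lambda_i=\frac{1-r_i^2}{1-R^2/r_i^2}.$$
The next lemma links pairs of profiles to the set $\mathcal Z$.

**Lemma 2.** Suppose $0<|r_i|<1$ for all $i$ and $R>0$. Put
$$z_i=\frac{r_i^2-R^2}{R(1-r_i^2)}.\tag{7}$$
Then $z\in\mathcal Z$, and $\dfrac{2R}{1+R}\log z_i\le-\log\lambda_i$ for every $i$.

*Proof.* Let $a_i=r_i^2/R\in[1,1/R)$. Then $z_i=(a_i-R)/(1-a_iR)\ge1$ and $\lambda_i=a_i/z_i$. Moreover,
$$\frac{z_i-1}{z_i+1}=\frac{1+R}{1-R}\cdot\frac{a_i-1}{a_i+1}.$$
Recall that $\log z=2\operatorname{artanh}\frac{z-1}{z+1}$. Since $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at zero, $\log z_i\ge\frac{1+R}{1-R}\log a_i$. This rearranges to the stated inequality.

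For membership in $\mathcal Z$, write $|r_i|=e^{-s_i}$ and $R=e^{-s}$, so that $s=\sum_ip_is_i$. Direct calculation gives
$$\frac1{z_i+1}=\frac{g(s_i)}{1-R},\qquad g(x)=\frac{R(e^{2x}-1)}{1+Re^{2x}}.$$
The function $g$ vanishes at zero and is convex where $Re^{2x}\le1$, which includes $[0,s/2]$. As $s_i\le s/p_i\le s/2$,
$$g(s_i)\le\frac{p_is_i}s\,g(s/p_i).$$
With $x=s/p_i$, the inequality $p_ig(x)\le1-R$ is equivalent to
$$(p_i-1)\sinh x\le\sinh((p_i-1)x),$$
which holds by convexity. Hence $p_i/(z_i+1)\le p_is_i/s$, and these bounds sum to one. ∎

**Proposition 3.** Let $h\ne0$ and $\Sigma(h)>0$. Let $B$ be the cube of side $N^{-2}$ centered at $h$. Suppose that $J(h')$ has a property $\mathcal P$ with high probability, uniformly in $h'\in B$. Then, for each $\varepsilon>0$, with high probability at least $e^{N(\Sigma(h)-2\varepsilon)}$ critical points have $\mathcal P$.

*Proof.* We may assume $\varepsilon<\Sigma(h)$. Fix $K_0$ such that $\|f\|_{C^3}\le N^{K_0}$ with high probability, conditionally on $\omega(u)=0$ and any depth in $B$. This is possible because $f$ has polynomially many Gaussian coefficients, and the conditioning only fixes some of them at bounded values.

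Call a critical point $u$ *good* if its depth lies in $B$, it has $\mathcal P$, this $C^3$ bound holds, and
$$A_N|\det d\omega(u)|\ge e^{N(\Psi(h)-\varepsilon)}.\tag{8}$$
Define
$$W=\sum_{u\text{ good}}\frac1{A_N|\det d\omega(u)|},\qquad\pi_N=\int_B\varphi_N=N^{O(1)}e^{-\frac N2h^\top C^{-1}h}.$$
The weight cancels the determinant in (T1), so Proposition 1 gives $\mathbb EW=(1-o(1))\pi_N$. We will prove
$$\mathbb EW^2\le(1+o(1))\pi_N^2.\tag{9}$$
Chebyshev's inequality then gives $W\ge\pi_N/2$ with high probability. By (8), there are at least $We^{N(\Psi(h)-\varepsilon)}$ good points, which proves the proposition.

*Step 1: exceptional pairs.* Pairs with $v_i=\pm u_i$ for all $i$ contribute at most $2^ne^{-N(\Psi(h)-\varepsilon)}\mathbb EW=o(\pi_N^2)$.

For any other pair, put $t=\max_i(1-r_i^2)>0$. Since $R^2/r_i^2\le r_k^2$ for all $i,k$,
$$1-R^2/r_i^2\ge t,\qquad\lambda_i\le\min\{1,(1-r_i^2)/t\}.\tag{10}$$
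Call the components of $\omega_i(u)$ and $\omega_i(v)$ orthogonal to both $u_i$ and $v_i$ *transverse*. By (2), they form independent pairs with correlation $R/r_i$. They therefore supply at least $2(m-n)$ non-degenerate Gaussian equations. Pairs with $v_j=\pm u_j$ for some $j$ lie in finitely many manifolds, each of dimension at most $2m-m_j$. By (T1), for large $N$ there are almost surely no such critical pairs with $t>0$.

We may also discard two kinds of nearby pairs. A sign change $u'=(\pm u_i)_i$ preserves criticality and the singular values of $d\omega$, and $v$ lies within $K\sqrt t$ of some such $u'$.

- By (8) and the $C^3$ bound, the least singular value at a good point is at least $e^{-KN\log N}$. Taylor's formula then excludes critical pairs with $0<t<e^{-N^2}$.
- If $R<0$, then $f(u')=-f(u)$. Since $h\ne0$, both depths can lie in $B$ only if $t\ge t_N:=N^{-2K_0-1}$.

*Step 2: the pair integral.* Now assume all $|r_i|<1$. Let $a_i(u)$ be the component of $\omega_i(u)$ pointing toward $v_i$, and define $a_i(v)$ symmetrically. Let $q(r)$ be the joint density of $(-f(u),-f(v),a(u),a(v))$, integrated over $B\times B$ with the last two arguments set to zero. These variables are independent of the transverse components.

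Apply (T1) on $M\times M$. Both determinants cancel against the weights. Hence the remaining pairs contribute at most
$$\int\frac{q(r)}{q_0}\prod_i(1-R^2/r_i^2)^{-(m_i-1)/2}\,d\nu(r),\qquad q_0=\prod_i\frac N{2\pi p_i}.\tag{11}$$
The integral is over the overlaps not excluded in Step 1. The probability measure $\nu$ is the law of $r$ for independent uniform profiles, with density $N^{O(1)}\prod_i(1-r_i^2)^{(m_i-2)/2}$. We ignore the null set where some $r_i=0$.

*Step 3: small overlaps.* Suppose $|r|_\infty\le N^{-1/3}$. Since $\sum_ip_i\ge4$, the covariances between the two points, multiplied by $N$, have the following orders:

- $O(|r|^4)$ between two values;
- $O(|r|^3)$ between a value and a component $a_i$;
- $O(|r|^2)$ between two such components.

Given $a(u)=a(v)=0$, the values thus have covariance $N^{-1}(\operatorname{diag}(C,C)+O(|r|^4))$. As $N|r|^4\to0$, we get $q(r)=(1+o(1))q_0\pi_N^2$. The product in (11) tends to one because $R^2/r_i^2=O(|r|^6)$. This region contributes at most $(1+o(1))\pi_N^2$.

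*Step 4: a bound on $q$.* Put
$$F_\pm=\frac{f(u)\pm f(v)}{\sqrt2},\qquad a_\pm=\frac{a(u)\pm a(v)}{\sqrt2}.$$
Exchanging $u$ and $v$ preserves the joint law, so $(F_+,a_+)$ is independent of $(F_-,a_-)$. Let $V=\operatorname{diag}(p_i\sqrt{1-r_i^2}/r_i)$. Differentiating (2) along the great circles through $u_i$ and $v_i$ gives
$$\begin{aligned}N\operatorname{Cov}F_+&=(1+R)C,\qquad N\operatorname{Cov}(a_+,F_+)=RVC,\\ N\operatorname{Cov}a_\pm&=P\pm R\big(VCV-\operatorname{diag}(p_i/r_i^2)\big).\end{aligned}$$

Suppose $R>0$, and let $y=R/(1+R)$. Given $F_+$, the vector $a_+$ has mean $yVF_+$ and covariance
$$\frac1N\Big(\operatorname{diag}\big(p_i(1-R/r_i^2)\big)+yVCV\Big)=\frac yN\,V(C+Z)V,\tag{12}$$
where $z$ is exactly the vector (7). For $h'\in B$, the exponent of the Gaussian density at $(F_+,a_+)=(-\sqrt2h',0)$ is therefore
$$-Nh'^\top C^{-1}h'+Ny\,h'^\top\big(C^{-1}-(C+Z)^{-1}\big)h'.\tag{13}$$

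By continuity, there is $\theta<1$ with $\Sigma(h'/\sqrt\theta)>0$ for all $h'$ near $h$. Lemma 2 says that $z\in\mathcal Z$, so (3) implies
$$h'^\top\big(C^{-1}-(C+Z)^{-1}\big)h'\le\theta\sum_i\alpha_i\log z_i.$$
By the inequality in Lemma 2, the second term of (13) is at most $-\frac{\theta N}2\sum_i\alpha_i\log\lambda_i$.

If $R<0$, the marginal of $F_+$ already bounds the exponent by $-Nh'^\top C^{-1}h'$. Since $\lambda_i\le1$, the same estimate holds.

Convexity of $B$ forces $F_+\in-\sqrt2B$. Integrating out $F_-$, we conclude that
$$q(r)\le N^{O(1)}\pi_N^2\,d(r)^{-1/2}\prod_i\lambda_i^{-\theta\alpha_iN/2},$$
where $d(r)=\det(N\operatorname{Cov}(F_+,a_+))\det(N\operatorname{Cov}a_-)$, the first covariance being that of the joint vector. As $\theta<1$, the integrand of (11) with respect to $dr$ is at most
$$N^{O(1)}\pi_N^2\,d(r)^{-1/2}\prod_i(1-r_i^2)^{-1/2}\lambda_i^{2cN}.\tag{14}$$

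*Step 5: the other overlaps.* If $i$ maximizes $|r_i|$, then $n\ge2$ gives $R^2/r_i^2\le r_i^4$. Hence $\prod_k\lambda_k\le(1+|r|_\infty^2)^{-1}$. For $|r|_\infty>N^{-1/3}$, the factor $\prod_k\lambda_k^{cN}$ is thus smaller than every power of $1/N$. It remains to show that the rest of (14) has integral at most $N^{O(1)}\pi_N^2$.

First consider $t\ge t_N$. We claim that $d>0$ on $(-1,1)^n$. Choose linear forms in the first two strategies that vanish at $v_1,v_2$ but not at $u_1,u_2$. Multiples of their product have zero first jet at $v$. They realize any first jet at $u$, because every remaining degree is at least one. The same holds with $u$ and $v$ exchanged, so the two jets are jointly non-degenerate, proving the claim.

By (T4) and (10),
$$d(r)^{-1/2}\prod_i(1-r_i^2)^{-1/2}\le K\prod_i(1-r_i^2)^{-K}\le N^{O(1)}\prod_i\lambda_i^{-K}.$$
The unused factor $\prod_i\lambda_i^{cN}$ absorbs the last product.

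Finally consider $e^{-N^2}\le t<t_N$. By Step 1 we have $R>0$, so $R\to1$. Then $N\operatorname{Cov}a_-\to2P$, and (12) gives $d(r)\ge c\prod_i(1-r_i^2)$. By (10), the integral in question is at most
$$N^{O(1)}\pi_N^2\prod_i\int_{-1}^1\frac{\min\{1,e^{N^2}(1-r_i^2)\}}{1-r_i^2}\,dr_i\le N^{O(1)}\pi_N^2.$$
This proves (9). ∎

*Proof of Theorem 1.* By (T1), almost surely $d\omega$ is invertible at every critical point. By (4), almost surely no critical point has a singular diagonal block. This proves the first assertion.

Proposition 2 and Markov's inequality give part 1 and the upper bound in part 2. If $\Sigma_*>0$, choose $h$ with all $h_i>h_i^*$ and $\Sigma(h)$ arbitrarily close to $\Sigma_*$. By (T2), the diagonal blocks of $J(h')$ are positive definite with high probability, uniformly for $h'$ near $h$. Proposition 3 supplies the lower bound. ∎

### D. Exchangeable players

Write $\mathbf 1=(1,\dots,1)$ and
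$$h^*=2\sqrt{\frac{p-1}p},\qquad h^s=\frac{np+p\kappa-2}{\sqrt{p(np-1)}}.$$

**Lemma 3.** In an exchangeable game, for $a\ge0$,
$$\Sigma(a\mathbf 1)=\frac n2\min_{z\ge np-1}\Big\{\log z-\frac{a^2(z-1)}{\kappa(z-1+p\kappa)}\Big\}.\tag{15}$$
The minimum is at $z=np-1$ exactly when $a\le h^s$. Moreover, $h^*\mathbf 1$ is the unique maximizer in the definition of $\Sigma_*$.

*Proof.* We first show that equal $z_i$ suffice in (3), using a standard uniqueness argument for Dyson equations (compare [20]). With $D$ as in (5) and $\mu=pa\mathbf 1$, consider
$$\sum_i\log D_i+\mu^\top(D+T)^{-1}\mu+\delta^2\sum_ix_i.$$
For $\delta>0$, this function attains its minimum over $x\in(0,\infty)^n$.

Put $\xi=(D+T)^{-1}\mu$ and $y_j=(D_j^{-1}-\xi_j^2)/x_j$. Stationarity reads $(D-S)y=\delta^2\mathbf 1$. Since $(D-S)x=\mathbf 1$ and $D-S$ is invertible, $y=\delta^2x$. The complex vector $w=\xi+\mathrm i\delta x$ therefore satisfies
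$$|w_j|^2=D_j^{-1},\qquad 1/\overline{w_j}=\mu_j+\mathrm i\delta+\sum_kS_{jk}\big(-C_{jk}\operatorname{Re}w_k+\mathrm i\operatorname{Im}w_k\big).$$
For two stationary points $x,x'$, the bound $|C_{jk}|\le1$ gives
$$\sqrt{D_jD_j'}\,|w_j-w_j'|\le\sum_kS_{jk}|w_k-w_k'|.$$
Choose $j$ maximizing $|w_j-w_j'|/\sqrt{x_jx_j'}$. If the maximum is positive, Cauchy–Schwarz yields $D_jx_jD_j'x_j'\le(Sx)_j(Sx')_j$, contradicting (5). The minimizer is thus unique, and hence permutation invariant. Letting $\delta\to0$ proves (15).

The derivative of the bracket in (15) has the sign of $\sqrt z+(p\kappa-1)/\sqrt z-a\sqrt p$. This expression increases on $z\ge np-1$, which proves the claim about $h^s$.

Finally, fix in (3) the optimal equal $z_i$ for $a=h^*$. We obtain a strictly concave quadratic upper bound for $\Sigma$ that is exact at $h^*\mathbf 1$. Its gradient there is a negative multiple of $\mathbf 1$, which proves the last claim. ∎

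**Corollary 1 (Critical correlation).** Let $\kappa_c$ be the unique positive solution of
$$\min_{z\ge np-1}\ \kappa\Big(1+\frac{p\kappa}{z-1}\Big)\log z=\frac{4(p-1)}p,\tag{16}$$
and put $\rho_c=(\kappa_c-1)/(n-1)$. Then $-1/(n-1)<\rho_c<0$. With high probability, an exchangeable game has no local Nash equilibrium if $\rho<\rho_c$, and exponentially many if $\rho>\rho_c$.

*Proof.* The left side of (16) increases continuously and strictly from $0$ to $\infty$. By Lemma 3, $\Sigma_*$ has the sign of $\kappa-\kappa_c$, so Theorem 1 applies.

At $\kappa=1$ and $a=h^*$, the bracket in (15) has derivative $(z-p+1)^2/(z(z+p-1)^2)$. Its value at $z=p-1$ is $\log(p-1)-2(p-2)/p\ge0$. It is therefore positive for $z\ge np-1$, so $\kappa_c<1$. ∎

**Remark 1.** If $n\ge4$, then
$$(np-2)^2-4(p-1)(np-1)=p\big(n(n-4)p+4\big)>0.$$
Thus $h^s>h^*$ for every $\rho$, and the criterion reduces to (1). For any $n\ge2$, the arithmetic–geometric mean inequality gives $h^s>h^*$ when $\rho\ge0$. Also, (16) gives $\kappa_c\sim4(1-1/p)/\log(np)$ as $np\to\infty$.

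**Example 1 (Two cubic players: existence).** Here $h^s>h^*$ whenever $\kappa>0.78$, and (16) becomes $\kappa(1+3\kappa/4)\log5=8/3$. Hence $\rho_c\approx-0.038$. Independent costs give $\Sigma_*=\log5-32/21\approx0.086$. A correlation of $-0.04$ removes all of these exponentially many equilibria, with high probability. ∎

## IV. Stability under Gradient Play

Consider the gradient play $\dot u=-\omega(u)$. Call a critical point *attracting* if all eigenvalues of $d\omega$ have positive real part, and *unstable* if some eigenvalue has negative real part. Only a null set of initial conditions converges to a given unstable point, by the stable manifold theorem (see [5]).

**Theorem 2.** Consider an exchangeable random polynomial game.

1. Suppose $h^s>h^*$, as holds whenever $n\ge4$ or $\rho\ge0$. For large $N$, the expected number of local Nash equilibria that are not unstable is at most $e^{N(\Sigma_*-c)}$. The constant $c>0$ can be chosen locally uniformly in $\rho$.
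2. Suppose $h^s<h^*$ and $\Sigma(h^s\mathbf 1)>0$. Then $\Sigma(h^s\mathbf 1)>\Sigma_*$, and with high probability there are at least $e^{N\Sigma(h^s\mathbf 1)-o(N)}$ attracting critical points.

*Proof.* *Part 1.* Let $\psi(s)=\Psi((h^*+s)\mathbf 1)$. By Lemma 3, $\psi$ is a non-constant quadratic on $[0,h^s-h^*]$. Taking $z_i=s^2$ in (3) shows that $\psi(s)=O(\log s)$ as $s\to\infty$. So $\psi$ fails to be real analytic on some compact interval $I\subset(0,\infty)$.

Let $\mathcal H\subset C(I)$ consist of the functions
$$s\mapsto b+n\int\log|\zeta+ps|\,d\sigma(\zeta),$$
where $|b|\le K$ and $\sigma$ is a probability measure on $\{\operatorname{Re}\zeta\ge0,\ |\zeta|\le K\}$. This set is compact, and all its members are real analytic. Hence there are $\varepsilon>0$ and finitely many $s_l\in I$ such that each member differs from $\psi$ by more than $2\varepsilon$ at some $s_l$.

Choose a neighborhood $U$ of $h^*\mathbf 1$ on which $|\Psi(h+s_l\mathbf 1)-\psi(s_l)|<\varepsilon$ for all $l$. Take $K$ large. If $\|J(h)\|\le K$ and no eigenvalue of $J(h)$ has negative real part, then
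$$s\mapsto N^{-1}\log\Delta(h+s\mathbf 1)$$
belongs to $\mathcal H$. For $h\in U$, it must differ from $\Psi(h+s_l\mathbf 1)$ by more than $\varepsilon$ at some $s_l$. By Proposition 1 and (T2), the probability that $J(h)$ is not unstable is at most $e^{-c'N}$.

Cauchy–Schwarz in (4) bounds the contribution of $U$ by $e^{N(\sup_U\Sigma-c'/2)+o(N)}$. Shrink $U$ until $\sup_U\Sigma<\Sigma_*+c'/4$. Outside $U$, the proof of Proposition 2 and the quadratic bound in Lemma 3 give a rate strictly below $\Sigma_*$. Since $\Psi$ is jointly continuous in $h$ and $\rho$, these choices remain valid for nearby $\rho$.

*Part 2.* By (15), $\Sigma(a\mathbf 1)$ is strictly decreasing in $a>0$, which gives the first assertion. By Proposition 3, it suffices to show that $J(a\mathbf 1)$ is attracting with high probability for $a>h^s$, and remains so under perturbations of norm $o(1)$.

The matrices $S$ and $T$ have constant row sums $\bar S=p(np-1)$ and $\bar T=p(p\kappa-1)$. By (T5), $J_0$ converges strongly to $L+Q^*$, where $L_{ij}=\ell(J_{ij})$ and $(Q^*)_{ij}=\ell(J_{ij}^\top)^*$. The block covariances give
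$$L^*L=Q^*Q=\bar SI,\qquad Q^*L=\bar TI.$$
Consequently,
$$L+Q^*+(b+\bar T/b)I=(I+Q^*/b)(bI+L)$$
is invertible for every complex $b$ with $|b|>\sqrt{\bar S}$. The numbers $b+\bar T/b$ fill the exterior of an ellipse whose rightmost point is $\sqrt{\bar S}+\bar T/\sqrt{\bar S}=ph^s$.

By (T5), with high probability $\|(J_0+\zeta I)^{-1}\|$ is bounded by a constant on $\operatorname{Re}\zeta\ge pa$. Since $J(a\mathbf 1)=J_0+paI$, the claim follows. ∎

Because $\Sigma_*$ is continuous in $\rho$ and vanishes at $\rho_c$, Theorems 1 and 2 give two further phases.

**Corollary 2.** The following hold with high probability in exchangeable games.

1. If $n\ge4$ and $\rho$ lies in a sufficiently short interval above $\rho_c$, there are exponentially many local Nash equilibria, and all of them are unstable.
2. If $n\in\{2,3\}$, $p$ is sufficiently large, and $\rho$ lies in a sufficiently short interval below $\rho_c$, there are exponentially many attracting critical points and no local Nash equilibrium.

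*Proof.* For part 1, take $\rho$ close enough to $\rho_c$ that $0<\Sigma_*<c$. For part 2, $\kappa_c\to0$ as $p\to\infty$. At $\rho_c$ we therefore have $h^s\to\sqrt n<2$ and $h^*\to2$. For large $p$ this gives $\Sigma(h^s\mathbf 1)>\Sigma_*=0$ at $\rho_c$, and the hypotheses of Theorem 2(2) persist slightly below $\rho_c$. ∎

**Example 1 (Two cubic players: stability).** Here $h^s>h^*$ for all $\rho\ge\rho_c$. Throughout the existence phase, all but an exponentially small fraction of the local Nash equilibria are unstable. For $\rho$ just above $\rho_c$, all of them are. ∎

## V. Equilibria for Arbitrary Costs

In Corollary 1, non-existence requires negative correlation. A related statement holds for approximate equilibria with no Gaussian or polynomial assumption. The best responses may be discontinuous.

**Theorem 3.** Let all $m_i=N\ge2$, and let $f_1,\dots,f_n$ be any continuous costs. Let $O_1,\dots,O_n$ be independent uniform elements of $SO(N+1)$, and put $\tilde f_i(u)=f_i(O_i^{-1}u_i,u_{-i})$. With probability at least $1-1/N$, there are a profile $u$ and global minimizers $w_i$ of $\tilde f_i(\cdot,u_{-i})$ such that
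$$\sum_i|u_i-w_i|^2\le\frac{Kn\log N}N,$$
where $K$ is an absolute constant.

*Proof.* Let $B_i(u)$ be a Borel selection of minimizers of $f_i(\cdot,u_{-i})$. Then $O_iB_i(u)$ minimizes $\tilde f_i(\cdot,u_{-i})$. Define
$$\Phi(O)=\inf_u\Big(\sum_i|u_i-O_iB_i(u)|^2\Big)^{1/2}.$$

Take $\beta=N^2$. Let $k(a,b)=c_\beta e^{-\beta|a-b|^2/2}$ be normalized as a density for the uniform probability measure on the sphere. A cap of radius $1/N$ has measure at least $(3N)^{-N-1}$, so $\log c_\beta\le KN\log N$. The variable
$$Y=\int_M\prod_ik\big(u_i,O_iB_i(u)\big)\,du$$
has mean one.

The function $H_\theta(a,a')=\mathbb E\,k(a,O_1b)k(a',O_1b')$ depends on $b,b'$ only through their angle $\theta$. It integrates to one over $(a,a')$, and its logarithm is $\beta$-Lipschitz in $\theta$. A grid of spacing $1/\beta$ in $[0,\pi]$ therefore gives
$$\iint\sup_\theta H_\theta\le e(\pi\beta+1)\le12\beta.$$
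By independence, $\mathbb EY^2\le(12\beta)^n$. The Paley–Zygmund inequality yields $\mathbb P(Y\ge1/2)\ge\frac14(12\beta)^{-n}$. On that event,
$$\Phi^2\le\frac2\beta\log(2c_\beta^n)\le\frac{Kn\log N}N.$$

The function $\Phi$ is $1$-Lipschitz in $O$. By (T6), the lower bound on the probability of this event forces $\mathbb E\Phi\le K\sqrt{n\log N/N}$. A second application of (T6) finishes the proof. ∎

In particular, suppose random costs are independent across players, $\Lambda$-Lipschitz in each player's own strategy, and invariant in law under rotating that strategy. With probability at least $1-1/N$, there is then a pure profile at which no player can gain more than $K\Lambda\sqrt{n\log N/N}$ by deviating.

## VI. Discussion

For homogeneous Gaussian games in high dimension, the sign of $\Sigma_*$ decides whether any point passes the second-order tests of [1]. Existence can fail at a very small negative correlation, as the two cubic players show. Existence and stability are also separate matters: exchangeable games can have many equilibria and no stable one, or many attractors and no equilibrium.

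We have not treated the boundary case $\Sigma_*=0$ or singular correlation matrices. The proof of Theorem 1 uses homogeneity, both in Lemma 1 and in the agreement between (7) and (12), so sums of polynomials of different degrees remain open. Theorem 3 covers such costs, but only for independent rotations and approximate equilibria. None of our arguments gives an efficient method for finding the equilibria.

## Appendix: Mathematical Preliminaries

**(T1) Kac–Rice formula** [21, Ch. 6]. Let $F$ be a smooth Gaussian section of a Euclidean vector bundle over a Riemannian manifold, drawn from a finite-dimensional space. Suppose each $F(x)$ has a density $\pi_x$. If the rank of the bundle exceeds the dimension of the manifold, then $F$ almost surely has no zeros. If they are equal, then all zeros are almost surely non-degenerate, and
$$\mathbb E\sum_{F(x)=0}w(x)=\int \pi_x(0)\,\mathbb E\big[w(x)|\det dF(x)|\ \big|\ F(x)=0\big]\,dx.$$
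In this finite-dimensional setting, the coarea formula allows any non-negative weight $w(x)$ that is measurable in $x$ and the Gaussian coefficients.

**(T2) Gaussian estimates** [22, Ch. 2]. A $\Lambda$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(g-\mathbb Eg)}\le e^{s^2\Lambda^2/2}$ for real $s$. In particular, $\mathbb P(\|J_0\|>K+s)\le e^{-cNs^2}$. The least eigenvalue of $J_{ii}$ converges in probability to $-2\sqrt{\alpha_iS_{ii}}$. It exceeds this limit by a fixed $\varepsilon>0$ with probability at most $e^{-cN^2}$.

**(T3) Carbery–Wright inequality** [23]. A non-zero polynomial $g$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|g|\le s(\mathbb Eg^2)^{1/2})\le Kks^{1/k}$, with $K$ absolute.

**(T4) Łojasiewicz inequality** [24, §2.6]. If $g$ and $d$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $d$ does, then $|g|^K\le K'|d|$ for some $K,K'$.

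**(T5) Strong convergence** [25]. Finitely many independent normalized real symmetric and imaginary antisymmetric Gaussian matrices converge strongly to free semicircular elements. That is, the norms of their polynomials converge, including polynomials with matrix coefficients.

When all $m_i=N$, each block $A$ of $J_0$ is a linear combination of such matrices. Its limit is $\ell(A)+\ell(A^\top)^*$, where the Fock-space creation operators satisfy $\ell(A)^*\ell(A')=\lim N^{-1}\mathbb E\operatorname{tr}(A^\top A')\,I$. On a compact set disjoint from the spectrum of the limit of $J_0$, the resolvent of $J_0$ is bounded by a constant with high probability.

**(T6) Concentration on rotations** [26, Ch. 5]. For $N\ge2$, let $\Phi$ be $1$-Lipschitz on $SO(N+1)^n$ for the product Hilbert–Schmidt metric. Then $\mathbb P(|\Phi-\mathbb E\Phi|>s)\le2e^{-cNs^2}$, with $c$ absolute.
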